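# The Discretize-then-Optimize Limit of the Leapfrog Scheme for Unconstrained Parabolic Optimal Control Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The leapfrog scheme with a final backward Euler step is known to converge unconditionally, for smooth solutions, when applied to the optimality system of a linear parabolic control problem. We determine what it computes when it is applied to the state equation alone and the trapezoidal cost is then minimized. We treat distributed tracking problems on a cube in dimension $d\le3$, with a smooth monotone reaction term whose derivative grows at most quadratically. The global discrete minimizers converge, up to subsequences, to minimizers of a control problem with two coupled states. For the heat equation this is a control problem on the doubled horizon $(-T,T)$, and it gives the intended solution if and only if the adjoint state vanishes at $t=0$. For linear equations, changing the initial equation restores convergence. For every nonlinear reaction term in our class, every horizon and every regularization parameter, there are smooth data for which no choice of end equations does so. Keeping the control constant over pairs of time steps restores convergence throughout the class.

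*Keywords:* Parabolic optimal control, Leapfrog scheme, Boundary value method, Discretize-then-optimize, Parasitic mode

## 1. Introduction

Parabolic optimal control problems are often solved for all time levels at once. This makes it possible to use difference schemes that would be unstable in time marching but have a structure suited to fast solvers. It also means that a discrete state may depend on later values of the control, and an optimizer can exploit this dependence.

Let $\Omega=(0,1)^d$ with $1\le d\le3$, $Q=\Omega\times(0,T)$ and $\Sigma=\partial\Omega\times(0,T)$. Our model problem is to minimize

$$J(y,u)=\tfrac12\|y-g\|_{L^2(Q)}^2+\tfrac\gamma2\|u\|_{L^2(Q)}^2 \tag{1.1}$$

over $u\in L^2(Q)$, subject to

$$\partial_ty-\Delta y+F(y)=f+u\ \text{ in }Q,\qquad y=0\ \text{ on }\Sigma,\qquad y(\cdot,0)=y_0. \tag{1.2}$$

Throughout, $\gamma>0$, $f,g\in L^2(Q)$, $y_0\in C^2(\overline\Omega)$ vanishes on $\partial\Omega$, and

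$$F\in C^\infty(\mathbb R),\qquad F(0)=0,\qquad 0\le F'(s)\le C(1+s^2). \tag{1.3}$$

Examples are $F=0$ and $F(y)=y^3$. The minimum value is denoted by $J^*$. See [1] for background.

One may either discretize the optimality system (*optimize-then-discretize*) or minimize a discrete cost subject to a discrete state equation (*discretize-then-optimize*). Li, Liu and Xiao [2] took the first route for $F=0$. They used the leapfrog scheme closed by a backward Euler step, a boundary value method going back to Axelsson and Verwer [3], and proved unconditional second-order convergence for smooth solutions. The scheme has also been used for semilinear control [4] and for direct time-parallel solvers [5]. The authors of [2] report that it works well numerically on the second route too, without specifying a discrete cost or giving a proof. We ask: *which control problem does the leapfrog scheme solve on the second route?*

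A convergent integrator need not give convergent optimal controls. Hager showed this for Runge–Kutta methods with nonpositive weights [6], and related the accuracy of multistep methods to the discrete costate at the end point [7]. Inconsistency and order reduction of multistep adjoints are studied in [8, 9]. A common remedy is to redesign the boundary equations, as in dual consistent summation-by-parts methods [10] and in Peer methods with special first and last steps [11]. Closest to our setting, Rothkopf and Nordström [12] observed the oscillating mode $(-1)^n$ in action functionals discretized by central differences, and removed it by a boundary penalty. The same mode causes fermion doubling in lattice field theory [13]. To our knowledge, earlier work neither identifies the limit of the leapfrog minimizers nor decides when end equations can repair it.

In this paper we answer both questions. The even and odd time levels converge to two states, each of which supplies the time derivative in the equation of the other. For $F=0$ the limit is a control problem on $(-T,T)$, in which the controller has $T$ units of time to prepare for the arrival of $y_0$. We compute the error in the optimal value exactly. It vanishes precisely when the adjoint state is zero at $t=0$, as it is in both manufactured examples of [2].

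Our main result is that end equations can repair the method for all smooth data *if and only if $F$ is linear*. This holds for each fixed $T$ and $\gamma$, however weak the nonlinearity. We also give a repair, valid for all $F$ satisfying (1.3), that leaves the state scheme unchanged. These results concern direct minimization and do not affect the convergence theorem of [2].

Section 2 derives the limit problem and the repair. Section 3 solves the limit problem in the linear case. Section 4 proves the impossibility result for nonlinear $F$, and Section 5 contains concluding remarks. One auxiliary lemma is proved in Appendix A.

## 2. Leapfrog scheme and its limit problem

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and $\langle\cdot,\cdot\rangle_Q$ and $\|\cdot\|_Q$ for those of $L^2(Q)$. Let $(\lambda_k,e_k)$ be the Dirichlet eigenpairs of $-\Delta$, with $e_k$ the normalized products of sines. Set

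$$A(y)=-\Delta y+F(y),\qquad X=H^1(0,T;L^2(\Omega))\cap L^2(0,T;H^2(\Omega)\cap H_0^1(\Omega)).$$

The space $X$ embeds continuously in $C([0,T];H^1_0(\Omega))\subset L^6(Q)$, and compactly in $L^q(Q)$ for $q<6$. Hence $y\mapsto F(y)$ is both continuous and weakly sequentially continuous from $X$ to $L^2(Q)$.

Let $\tau=T/N$ and $t_n=n\tau$. On a uniform spatial grid of width $h$, let $\nabla_h$ and $\Delta_h$ be the standard difference gradient and Laplacian. Grid functions vanish on $\partial\Omega$ and are identified with functions that are constant on the cells centered at the nodes. We use the standard facts

$$(-\Delta_hV,W)=(\nabla_hV,\nabla_hW),\qquad \|V\|_{L^6(\Omega)}\le C\|\nabla_hV\|\le C'\|\Delta_hV\|,$$

and that a family with bounded $\|\nabla_hV\|$ is precompact in $L^2(\Omega)$. Limits are taken along any sequence of meshes with $\tau,h\to0$. No relation between $\tau$ and $h$ is required.

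Define

$$DY^n=\frac{Y^{n+1}-Y^{n-1}}{2\tau}\quad(1\le n<N),\qquad DY^N=\frac{Y^N-Y^{N-1}}{\tau}.$$

The discrete state equation is

$$DY^n-\Delta_hY^n+F(Y^n)=f^n+U^n,\qquad n=1,\dots,N, \tag{2.1}$$

$$Y^0+\theta Y^1=(1+\theta)y_0, \tag{2.2}$$

where $y_0$ is taken at the nodes and $\theta\in\{0,1\}$. For $F=0$ and $\theta=0$ this is the state scheme of [2], up to the sign of $f+u$. The choice $\theta=1$ is a modification used below.

Put $[V,W]=\sum_{n=1}^N\tau_n(V^n,W^n)$, with the trapezoidal weights $\tau_n=\tau$ for $n<N$ and $\tau_N=\tau/2$. The level $n=0$ carries no control and is omitted. We minimize

$$J_{\tau,h}(Y,U)=\tfrac12[Y-g,Y-g]+\tfrac\gamma2[U,U] \tag{2.3}$$

subject to (2.1)–(2.2). The minimum $J^*_{\tau,h}$ is attained, because $U$ is a continuous function of $Y$ and the cost is coercive in $Y$.

Let $I_n=(t_{n-1},t_{n+1})\cap(0,T)$. The even and odd parts of $(V^n)_{n=1}^N$ are

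$$V^e=\sum_{n\text{ even}}V^n\mathbf 1_{I_n},\qquad V^o=\sum_{n\text{ odd}}V^n\mathbf 1_{I_n}.$$

Since $|I_n|=2\tau_n$, we have $[V,V]=\frac12(\|V^e\|_Q^2+\|V^o\|_Q^2)$. We assume that $f^e,f^o\to f$ and $g^e,g^o\to g$ in $L^2(Q)$. This holds for cell averages, and for nodal values of data continuous on $\overline Q$.

**Lemma 2.1.** *For every $U$, the system (2.1)–(2.2) has a unique solution. If $[U,U]$ is bounded independently of the mesh, then so is*

$$\max_{0\le n\le N}\|\nabla_hY^n\|^2+\tau\sum_{n=0}^N\|\Delta_hY^n\|^2+[DY,DY].$$

*Proof.* If $W^0+\theta W^1=0$, telescoping as in [2] gives

$$[DW,W]=\tfrac12\|W^N\|^2-\tfrac12(W^0,W^1)=\tfrac12\|W^N\|^2+\tfrac\theta2\|W^1\|^2\ge0. \tag{2.4}$$

Thus the left side of (2.1) is a continuous, strongly monotone function of $(Y^1,\dots,Y^N)$, and hence bijective.

Let $R=f+U$ and $W=Y-y_0$. Note that $y_0$ and $\Delta_hy_0$ are uniformly bounded. Testing (2.1) with $W$ gives

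$$[\nabla_hW,\nabla_hW]+[F(Y)-F(y_0),W]\le C.$$

Considering $|W|\le1$ and $|W|>1$ separately, we see that $|F(Y)|\le C+(F(Y)-F(y_0))W$. Therefore $|[F(Y),\Delta_hy_0]|\le C$.

Next test (2.1) with $-\Delta_hW$. We have $[DW,-\Delta_hW]\ge0$ by (2.4) applied to $\nabla_hW$, and $[F(Y),-\Delta_hY]\ge0$ by monotonicity. It follows that $[\Delta_hY,\Delta_hY]\le C$. By (2.2), also $\tau\|\Delta_hY^0\|^2\le C$.

The Sobolev inequality and (2.1) give

$$\|DY^n\|\le C(\|R^n\|+\|\Delta_hY^n\|)(1+\|\nabla_hY^n\|^2). \tag{2.5}$$

Set $M_n=1+\|\nabla_hY^n\|^2+\|\nabla_hY^{n+1}\|^2$ for $0\le n<N$. For $1\le n<N$,

$$|M_n-M_{n-1}|=2\tau\,|(DY^n,\Delta_h(Y^{n+1}+Y^{n-1}))|\le\varepsilon_n\min(M_n,M_{n-1}),$$

where

$$\varepsilon_n=C\tau(\|R^n\|+\|\Delta_hY^n\|)(\|\Delta_hY^{n+1}\|+\|\Delta_hY^{n-1}\|).$$

Hence $\sum_n|\log M_n-\log M_{n-1}|\le\sum_n\varepsilon_n\le C$. Since $\tau\sum_nM_n\le C$, the smallest $M_n$ is bounded, and therefore all are. Finally, (2.5) bounds $[DY,DY]$. □

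The limit state equation is the following system for $a,b\in X$:

$$\begin{cases}\partial_tb+A(a)=f+u_a,\qquad \partial_ta+A(b)=f+u_b,\\ a(0)+\theta b(0)=(1+\theta)y_0,\qquad a(T)=b(T).\end{cases} \tag{2.6}$$

**Lemma 2.2.** *For all $u_a,u_b\in L^2(Q)$, the system (2.6) has a unique solution. If $(U^e,U^o)\rightharpoonup(u_a,u_b)$ weakly in $L^2(Q)^2$, then $(Y^e,Y^o)\to(a,b)$ strongly in $L^2(Q)^2$.*

*Proof.* Let $(\alpha,\beta)$ be the difference of two solutions. Testing the two equations with $\alpha$ and $\beta$ and adding gives

$$\tfrac{d}{dt}(\alpha,\beta)+\|\nabla\alpha\|^2+\|\nabla\beta\|^2\le0.$$

The first term integrates to $\|\alpha(T)\|^2+\theta\|\beta(0)\|^2\ge0$. This proves uniqueness.

Let $\hat a$ and $\hat b$ be the piecewise linear interpolants of $Y^0,Y^2,\dots$ and of $Y^1,Y^3,\dots$, continued as constants to $[0,T]$. On $(0,T-\tau)$ we have $\partial_t\hat b=(DY)^e$ and $\partial_t\hat a=(DY)^o$. By Lemma 2.1, both interpolants are bounded in $H^1(0,T;L^2(\Omega))$ and take values in a precompact subset of $L^2(\Omega)$. Along a subsequence they converge to some $a,b$, weakly in this space and strongly in $C([0,T];L^2(\Omega))$. By equicontinuity, $(Y^e,Y^o)\to(a,b)$ in $L^2(Q)^2$.

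The functions $F(Y^e)$ and $\Delta_hY^e$ are bounded in $L^2(Q)$. Passing to an almost everywhere convergent subsequence of $Y^e$, we get $F(Y^e)\rightharpoonup F(a)$. The nodal values of $e_k$ form an eigenvector of $-\Delta_h$ whose eigenvalue tends to $\lambda_k$. Any weak limit of $\Delta_hY^e$ therefore has Fourier coefficients $-\lambda_k(a(t),e_k)$. Thus $a\in X$ and $\Delta_hY^e\rightharpoonup\Delta a$. The same holds for $b$.

The even and odd equations in (2.1) now yield the differential equations in (2.6). The initial condition follows from $\hat a(0)=Y^0$ and $\hat b(0)=Y^1$. The terminal condition follows from

$$\|\hat a(T)-\hat b(T)\|=\tau\|DY^N\|\le C\sqrt\tau.$$

By uniqueness, the whole sequence converges.

Finally, every pair $(u_a,u_b)$ is a strong limit of pairs $(U^e,U^o)$: take for $U^n$ the space-time cell averages over $I_n$ of $u_a$ when $n$ is even, and of $u_b$ when $n$ is odd. This proves existence. □

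**Theorem 2.1.** *Let $\theta\in\{0,1\}$, and let $\mathcal J_\theta^*$ be the infimum of*

$$\mathcal J=\tfrac12J(a,u_a)+\tfrac12J(b,u_b) \tag{2.7}$$

*subject to (2.6). Then $J^*_{\tau,h}\to\mathcal J^*_\theta\le J^*$. Every sequence of global discrete minimizers has a subsequence along which $(Y^e,Y^o,U^e,U^o)$ converges in $L^2(Q)^4$ to a minimizer of (2.6)–(2.7).*

*Proof.* The averaged controls in the preceding proof give $\limsup J^*_{\tau,h}\le\mathcal J_\theta^*$. In particular the optimal controls are bounded, so a subsequence of $(U^e,U^o)$ converges weakly. By Lemma 2.2 and weak lower semicontinuity, the limit is feasible and its cost is at most the lower limit of $J^*_{\tau,h}$ along this subsequence.

The limit is therefore a minimizer, and the optimal values converge. Since the states converge strongly, the norms of the controls converge, so the controls also converge strongly. Taking $a=b$ and $u_a=u_b$ shows that $\mathcal J^*_\theta\le J^*$. □

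**Corollary 2.1.** *Let $\theta\in\{0,1\}$, and restrict the controls by $U^{2k-1}=U^{2k}$ for $2\le 2k\le N$. Then the discrete optimal values converge to $J^*$. Every sequence of global minimizers has a subsequence whose even and odd parts converge in $L^2(Q)$ to one and the same minimizer of (1.1)–(1.2).*

*Proof.* Now $U^e(t)=U^o(t-\tau)$ on $(\tau,T-\tau)$, so weak limits satisfy $u_a=u_b=u$. If $y$ solves (1.2) with this control, then $(y,y)$ is the solution of (2.6). Every $u$ is a strong limit of admissible controls, obtained by averaging over $(t_{2k-2},t_{2k})\cap(0,T)$. The proof of Theorem 2.1 now applies. □

## 3. Doubled horizon for the linear problem

Let $F=0$, and let $(y^*,u^*)$ solve (1.1)–(1.2). Then $u^*=-p/\gamma$, where the adjoint state $p\in X$ satisfies

$$-\partial_tp-\Delta p=y^*-g,\qquad p(T)=0.$$

Extend $f$ and $g$ by zero to $t<0$, and consider

$$\begin{cases}\text{minimize }\displaystyle\frac12\int_{-T}^T\big(\|y-g\|^2+\gamma\|u\|^2\big)\,dt,\\[4pt] \partial_ty-\Delta y=f+u+y_0\,\delta_{t=0},\qquad y(-T)=0,\end{cases} \tag{3.1}$$

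with zero Dirichlet values. The Dirac term means that $y(0+)-y(0-)=y_0$. This strictly convex problem has a unique solution $(\tilde y,\tilde u)$. Put

$$p_k=(p(0),e_k),\qquad \omega_k=\sqrt{\lambda_k^2+1/\gamma},\qquad \sigma_k=\lambda_k+\omega_k\coth(\omega_kT).$$

**Theorem 3.1.** *(i) Let $F=0$ and $\theta=0$. Then $J^*_{\tau,h}$ converges to the optimal value of (3.1), and the discrete minimizers satisfy, in $L^2(Q)$,*

$$Y^{e}\to\tilde y(t)-\tilde y(-t),\qquad Y^{o}\to\tilde y(t)+\tilde y(-t),$$

*and likewise for $U$ and $\tilde u$. Moreover,*

$$J^*-\lim J^*_{\tau,h}=\frac12\sum_k\frac{\sigma_kp_k^2}{1+\gamma\sigma_k^2},\qquad \tilde y(0+)=y_0-\sum_k\frac{\sigma_kp_k}{1+\gamma\sigma_k^2}\,e_k. \tag{3.2}$$

*In particular, the discrete minimizers converge to $(y^*,u^*)$ if and only if $p(0)=0$.*

*(ii) Let $F(s)=cs$ with $c\ge0$, and let $\theta=1$. Then, for all data, $J^*_{\tau,h}\to J^*$ and the even and odd parts of the discrete minimizers converge in $L^2(Q)$ to the solution of (1.1)–(1.2).*

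*Proof.* Write $a=y+z$, $b=y-z$, $u_a=u+v$ and $u_b=u-v$. For linear $A$, problem (2.6)–(2.7) becomes

$$\partial_ty+Ay=f+u,\qquad-\partial_tz+Az=v,\qquad z(T)=0,$$

$$(1+\theta)y(0)+(1-\theta)z(0)=(1+\theta)y_0,\qquad \mathcal J=J(y,u)+\tfrac12\|z\|_Q^2+\tfrac\gamma2\|v\|_Q^2.$$

If $\theta=1$, then $y(0)=y_0$ and the optimum has $z=v=0$. Theorem 2.1 gives (ii).

If $\theta=0$, define $y(t)=-z(-t)$ and $u(t)=-v(-t)$ for $t<0$. The extended $y$ solves the forward heat equation on $(-T,0)$, vanishes at $-T$, and has the jump $y(0+)+z(0)=y_0$. This is (3.1), so the limits in (i) follow from Theorem 2.1.

To prove (3.2), write $y=y^*+w$ on $(0,T)$ and $\zeta=z(0)=-w(0)$. Integration by parts with the adjoint equation gives

$$\mathcal J=J^*-(p(0),\zeta)+\tfrac12\big(\|w\|_Q^2+\gamma\|\partial_tw-\Delta w\|_Q^2\big)+\tfrac12\big(\|z\|_Q^2+\gamma\|\partial_tz+\Delta z\|_Q^2\big).$$

This decouples in the basis $(e_k)$. Dropping the index $k$, we have the scalar minima

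$$\min_{w(0)=1}\int_0^T\big(w^2+\gamma(w'+\lambda w)^2\big)dt=\frac1\sigma,\qquad \min_{\substack{z(0)=1\\ z(T)=0}}\int_0^T\big(z^2+\gamma(z'-\lambda z)^2\big)dt=\gamma\sigma.$$

Indeed, the minimizers are proportional to $\omega\cosh\omega(T-t)+\lambda\sinh\omega(T-t)$ and to $\sinh\omega(T-t)$. The minimum values are $-\gamma(w'(0)+\lambda)$ and $\gamma(\lambda-z'(0))$, respectively.

It remains to minimize $-p_k\zeta_k+\frac12(\sigma_k^{-1}+\gamma\sigma_k)\zeta_k^2$ over $\zeta_k$, which gives (3.2). If $p(0)=0$, then $w=z=0$. Otherwise the limit cost is less than $J^*$, so the limit is not $(y^*,u^*)$. □

**Remark 3.1.** In Examples 1 and 2 of [2], the adjoint state contains the factor $\sin(\pi t)$. Hence $p(0)=0$, and tests on these examples cannot reveal the discrepancy (3.2).

**Remark 3.2.** The discrepancy can be large. Take $F=f=g=0$, $\theta=0$, $d=1$ and $y_0=e_1$. Then $J^*=1/(2\sigma_1)$ and $p_1=1/\sigma_1$, so

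$$\frac{\lim J^*_{\tau,h}}{J^*}=\frac{\gamma\sigma_1^2}{1+\gamma\sigma_1^2}.$$

For $T=2$ and $\gamma=10^{-3}$ this ratio is about $0.65$. It tends to $1/2$ as $\gamma\to0$.

## 4. End equations for the semilinear problem

Theorem 3.1(ii) suggests that the defect lies in the end equations. We now show that this is so only for linear $F$.

Fix an integer $\ell\ge1$ and call $n\le\ell$ and $n\ge N-\ell$ the end levels. A *closure* of the leapfrog scheme keeps (2.1) for $\ell\le n\le N-\ell$. It replaces the remaining equations by any relations among $y_0$ and the values $Y^n,U^n,f^n$ at the end levels, provided these relations hold when all these quantities vanish. The cost may have any nonnegative weights at the end levels. This includes (2.2), final Crank–Nicolson or BDF2 steps, and initial conditions imposed by a summation-by-parts penalty. Smooth data are evaluated at the nodes.

**Theorem 4.1.** *Let $F$ satisfy (1.3) and be nonlinear, and let $T,\gamma>0$. There exist $f,g\in C_c^\infty(Q)$ and $\delta>0$ such that, for $y_0=0$ and every closure,*

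$$\limsup_{\tau,h\to0}\ \inf J_{\tau,h}\le J^*-\delta.$$

*Consequently, under (1.3), there is a closure whose optimal values converge to $J^*$ for all smooth data if and only if $F$ is linear.*

We first obtain a gap for states that vanish at both ends of $(0,T/2)$, where time reversal is a symmetry. We then choose data on $(T/2,T)$ that approximately enforce the condition at $T/2$.

### 4.1. A gap with both ends fixed

Let $Q_1=\Omega\times(0,T/2)$. In this subsection, norms and inner products are those of $L^2(Q_1)$. Let $X_0$ consist of the restrictions to $Q_1$ of functions $y\in X$ with $y(0)=y(T/2)=0$. The finite sums $\sum_k\alpha_k(t)e_k(x)$ with $\alpha_k\in C_c^\infty(0,T/2)$ form a dense subspace $\mathcal D$ of $X_0$.

For $\varphi,\psi\in C_c^\infty(Q_1)$, define

$$E(y)=\tfrac12\|y\|^2+\tfrac\gamma2\|\partial_ty+A(y)\|^2+\langle\varphi,F(y)\rangle+\langle\psi,y\rangle.$$

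On $\mathcal D$, and by density on $X_0$, we have $\langle\partial_ty,\Delta y\rangle=\langle\partial_ty,F(y)\rangle=0$ and $\langle-\Delta y,F(y)\rangle\ge0$. Hence

$$\|\partial_ty+A(y)\|^2=\|\partial_ty\|^2+\|A(y)\|^2\ge\|\partial_ty\|^2+\|\Delta y\|^2+\|F(y)\|^2. \tag{4.1}$$

Thus $E$ is coercive and weakly lower semicontinuous on $X_0$, and attains its minimum $m$ there.

Let $E_2(a,b)$ be obtained from $\frac12E(a)+\frac12E(b)$ by exchanging $\partial_ta$ and $\partial_tb$, as in (2.6). Expanding the squares gives, for $a,b\in X_0$,

$$E_2(a,b)=\tfrac12E(a)+\tfrac12E(b)+\tfrac\gamma2H(a,b),\qquad H(a,b)=\langle\partial_ta,F(b)\rangle+\langle\partial_tb,F(a)\rangle. \tag{4.2}$$

For linear $F$ the term $H$ vanishes.

Christof and Hafemeyer [14] used the convexity of Chebyshev sets to show that nonlinear tracking problems have several global minimizers for suitable data; see also [15]. The next proof uses a convexity argument in that spirit. It needs a stronger conclusion, namely minimizers with different linearizations.

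**Lemma 4.1.** *If $F$ is nonlinear, there exist $\varphi,\psi\in C_c^\infty(Q_1)$ and $a,b\in\mathcal D$ with $E_2(a,b)<m$.*

*Proof.* Suppose not. By density, $E_2\ge m$ on $X_0^2$ for every choice of $\varphi,\psi$.

*Step 1: any two minimizers $a,b$ of the same $E$ satisfy $F'(a)=F'(b)$ almost everywhere.*

By (4.2), $H(a,b)\ge0$. Reflect $a,b,\varphi,\psi$ by $t\mapsto T/2-t$. By (4.1), the reflected functions minimize the reflected functional, while $H$ changes sign. Hence $H(a,b)=0$, and $(a,b)$ minimizes $E_2$.

Vary $a$ in a direction $\zeta\in C_c^\infty(Q_1)$; differentiation under the integral is justified by (1.3). The first variations of $E$ and $E_2$ vanish, so that of $H$ vanishes too:

$$0=\langle\partial_t\zeta,F(b)\rangle+\langle\partial_tb,F'(a)\zeta\rangle=\int_{Q_1}(F'(a)-F'(b))\,\partial_tb\;\zeta.$$

With $k=F'(a)-F'(b)$ we obtain $k\,\partial_tb=0$, and by symmetry $k\,\partial_ta=0$. For almost every $x$, the functions $a(x,\cdot)$ and $b(x,\cdot)$ are absolutely continuous and vanish at $t=0$. For such $x$ we have $k(x,0)=0$ and

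$$\partial_t(k^2)=2k\big(F''(a)\partial_ta-F''(b)\partial_tb\big)=0.$$

Thus $k=0$.

*Step 2: convex combinations of minimizers.*

Choose $s_\pm$ with $F'(s_+)\ne F'(s_-)$. Choose $y_\pm\in C_c^\infty(Q_1)$ equal to $s_\pm\pm(t-T/4)$ near a point of $\Omega\times\{T/4\}$. Put

$$\alpha=\tfrac12(y_++y_-),\qquad\beta=\tfrac12(F(y_+)+F(y_-)).$$

On a small ball $O$ around that point,

$$\partial_t\alpha=0,\qquad\partial_t\beta\ne0. \tag{4.3}$$

Let $(\chi_i)\subset C_c^\infty(Q_1)$ be dense in $L^2(Q_1)$. For $n\in\mathbb N$, define the weakly sequentially continuous map

$$\Lambda(y)=\big(\langle\chi_i,y-\alpha\rangle,\ \langle\chi_i,F(y)-\beta\rangle\big)_{i\le n}\in\mathbb R^{2n}.$$

Let $E_0$ denote $E$ with $\varphi=\psi=0$. For $\xi\in\mathbb R^{2n}$, the functional $E_0+\xi\cdot\Lambda$ is of the form $E$, up to a constant. Denote its minimum by $V(\xi)$ and its set of minimizers by $\mathcal M(\xi)$. The function $V$ is finite and concave, hence continuous. Since $\Lambda(y_+)+\Lambda(y_-)=0$,

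$$V(\xi)\le C_0:=\tfrac12(E_0(y_+)+E_0(y_-)).$$

Let $\xi$ maximize $V(\xi)-|\xi|^2/(2n)$. We claim that $\xi/n$ lies in the convex hull of the compact set $\Lambda(\mathcal M(\xi))$. This is a form of Danskin's theorem, which we verify directly.

If the claim fails, there is a vector $\nu$ with $\nu\cdot\Lambda(y)>\nu\cdot\xi/n$ for all $y\in\mathcal M(\xi)$. For $s>0$ and $y_s\in\mathcal M(\xi+s\nu)$,

$$s\,\nu\cdot\Lambda(y_s)\le V(\xi+s\nu)-V(\xi)\le s\,\nu\cdot\xi/n+s^2|\nu|^2/(2n).$$

As $s\downarrow0$, a subsequence of $y_s$ converges weakly to an element of $\mathcal M(\xi)$. Dividing by $s$ gives a contradiction.

Thus $\xi/n=\sum_j\mu_j\Lambda(y_j)$ is a finite convex combination with $y_j\in\mathcal M(\xi)$. Consequently,

$$\sum_j\mu_jE_0(y_j)+|\xi|^2/n=V(\xi)\le C_0. \tag{4.4}$$

*Step 3: the limit $n\to\infty$.*

Set $\alpha_n=\sum_j\mu_jy_j$ and $\beta_n=\sum_j\mu_jF(y_j)$. By (4.1) and (4.4), these are bounded in $X_0$ and $L^2(Q_1)$, respectively, and $|\xi/n|^2\le C_0/n$. The definition of $\Lambda$ then shows that $\alpha_n\rightharpoonup\alpha$ in $X_0$ and $\beta_n\rightharpoonup\beta$ in $L^2(Q_1)$.

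By Step 1, the function $c_n=F'(y_j)$ does not depend on $j$. Therefore

$$\partial_t\beta_n=c_n\,\partial_t\alpha_n.$$

By (4.4), at least one $y_j$ satisfies $E_0(y_j)\le C_0$. Since $X_0$ embeds compactly in $L^4(Q_1)$, (1.3) shows that a subsequence of $c_n$ converges strongly in $L^2(Q_1)$ to some $c$. It follows that $\partial_t\beta=c\,\partial_t\alpha$, contradicting (4.3). □

### 4.2. Releasing the terminal value

The translates of $F$ can be combined into a penalty. The following lemma is proved in Appendix A.

**Lemma 4.2.** *Let $F$ be nonlinear. There exist $r_0>0$ and a continuous function $\rho\ge0$ on $\mathbb R$, positive for $0<|r|<r_0$, with the following property. For each $K>0$ there are $\kappa\in C_c^\infty(\mathbb R)$ and $c\in\mathbb R$ such that*

$$G(r):=\int_{\mathbb R}\kappa(s)\big(F(s+r)-F(s)\big)\,ds+cr\ \ge\ K\rho(r)-\tfrac12r^2\qquad\text{for all }r\in\mathbb R.$$

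Fix $\varphi,\psi\in C_c^\infty(Q_1)$ and let $Q_2=\Omega\times(T/2,T)$. Given $\bar y,\varphi_2,\psi_2\in C_c^\infty(Q_2)$ and $w\in X$ with $w(0)=0$, put

$$Z=F(\bar y+w)-F(\bar y),\qquad v=\partial_tw-\Delta w+Z,$$

$$I(w)=\tfrac12\|w\|_Q^2+\tfrac\gamma2\|v\|_Q^2+\langle\varphi+\varphi_2,Z\rangle_Q+\langle\psi+\psi_2,w\rangle_Q.$$

The contribution of $Q_1$ to $I(w)$ is $E(w|_{Q_1})$.

**Lemma 4.3.** *Let $F$ be nonlinear and $\delta>0$. One can choose $\bar y,\varphi_2,\psi_2\in C_c^\infty(Q_2)$ so that $I(w)\ge m-\delta$ for all $w\in X$ with $w(0)=0$.*

*Proof.* We first record two estimates. Let $w\in X$ satisfy $w(0)=0$ and $\partial_tw-\Delta w+Z=v$, where $Z$ is any function with

$$Zw\ge0,\qquad|Z|\le L(|w|+|w|^3). \tag{4.5}$$

Testing with $w$ gives $\langle Z,w\rangle_Q\le\|v\|_Q\|w\|_Q$. Separating the set where $|w|>1/\varepsilon$, we get

$$\|Z\|_{L^1(Q)}\le\varepsilon\|v\|_Q\|w\|_Q+C(\varepsilon,L)\qquad(\varepsilon>0). \tag{4.6}$$

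The same estimate holds on $Q_1$. By comparison, $|w|$ is bounded by the solution of the heat equation with source $|v|$ and zero data. Hence $\|w\|_{L^6(Q)}\le C\|v\|_Q$. Now (4.5) bounds $\|Z\|_Q$, and linear parabolic regularity gives

$$\|w\|_X\le C(L)\big(\|v\|_Q+\|v\|_Q^3\big). \tag{4.7}$$

We shall verify (4.5) using monotonicity and the bound

$$|F(s+r)-F(s)|\le C\big((1+s^2)|r|+|r|^3\big). \tag{4.8}$$

Suppose that the lemma is false.

*Step 1: oscillating data.* Fix $K\in\mathbb N$ and take $\kappa,c,G$ from Lemma 4.2. Choose $S_0\in C_c^\infty(\mathbb R)$ with $S_0(s)=s$ on $\operatorname{supp}\kappa$. For large $M$, the formulas

$$S(\vartheta)=S_0(M\vartheta),\qquad P(\vartheta)=M\kappa(M\vartheta)\qquad(|\vartheta|\le\tfrac12)$$

define smooth 1-periodic functions such that

$$\int_0^1S^2\,d\vartheta\le1,\qquad\int_0^1P\,\big(F(S+r)-F(S)\big)\,d\vartheta+cr=G(r). \tag{4.9}$$

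Choose $\eta_K,\zeta\in C_c^\infty(Q_2)$ with values in $[0,1]$, such that $\eta_K=1$ at the points of $Q_2$ at distance at least $1/K$ from $\partial Q_2$, and $\zeta=1$ on $\operatorname{supp}\eta_K$. For $j\in\mathbb N$ take

$$\bar y_j=\zeta\,S(jt),\qquad\varphi_{2,j}=\eta_KP(jt),\qquad\psi_2=c\,\eta_K.$$

By supposition, the corresponding functional satisfies $I_j(w_j)<m-\delta$ for some $w_j\in X$ with $w_j(0)=0$.

*Step 2: the limit $j\to\infty$.* The data are uniformly bounded in $j$, so (4.5) holds with $L$ independent of $j$. Estimate (4.6), with $\varepsilon$ small, shows that $v_j$ is bounded in $L^2(Q)$. By (4.7), a subsequence of $w_j$ converges to some $w^K$, weakly in $X$ and strongly in $L^3(Q)$. The functions $Z_j$ are bounded in $L^2(Q)$, and replacing $w_j$ by $w^K$ in $Z_j$ causes an error that tends to zero in $L^1(Q)$.

For $\Theta\in L^1(Q;C(\mathbb R/\mathbb Z))$, the Riemann–Lebesgue lemma and density give

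$$\int_Q\Theta(x,t,jt)\to\int_Q\int_0^1\Theta(x,t,\vartheta)\,d\vartheta.$$

Therefore

$$Z_j\rightharpoonup Z^K:=\int_0^1\big(F(\zeta S+w^K)-F(\zeta S)\big)\,d\vartheta\quad\text{in }L^2(Q),$$

and, by (4.9),

$$\langle\varphi_{2,j},Z_j\rangle_Q+\langle\psi_2,w_j\rangle_Q\to\int_{Q_2}\eta_KG(w^K).$$

Put $v^K=\partial_tw^K-\Delta w^K+Z^K$. The term $\frac12\|w^K\|_{Q_2}^2$ absorbs the negative quadratic term in Lemma 4.2. Lower semicontinuity thus gives

$$E(w^K|_{Q_1})+\tfrac\gamma2\|v^K\|_{Q_2}^2+K\int_{Q_2}\eta_K\,\rho(w^K)\le m-\delta. \tag{4.10}$$

*Step 3: the limit $K\to\infty$.* By (4.8) and the first part of (4.9), $Z^K$ satisfies (4.5) with $L$ independent of $K$. Estimate (4.6) on $Q_1$ gives

$$E(w^K|_{Q_1})\ge\tfrac\gamma4\|v^K\|_{Q_1}^2-C,$$

with $C$ independent of $K$. Hence (4.10) bounds both $\|v^K\|_Q$ and $K\int_{Q_2}\eta_K\rho(w^K)$.

By (4.7), a subsequence of $w^K$ converges to some $w$, weakly in $X$ and almost everywhere. We have $w(0)=0$ and $E(w|_{Q_1})\le m-\delta$. Fatou's lemma gives $\rho(w)=0$ almost everywhere in $Q_2$.

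For almost every $t>T/2$, the function $\min(|w(t)|,r_0)\in H_0^1(\Omega)$ therefore takes only the values $0$ and $r_0$. Its gradient vanishes, so it is zero. Thus $w=0$ on $Q_2$, and $w(T/2)=0$ by continuity in time. This means that $w|_{Q_1}\in X_0$, contradicting the definition of $m$. □

### 4.3. Proof of Theorem 4.1

Take $\varphi,\psi,a,b$ from Lemma 4.1 and define $\delta>0$ by $E_2(a,b)=m-2\delta$. Take $\bar y,\varphi_2,\psi_2$ from Lemma 4.3, and put $\Phi=\varphi+\varphi_2$ and $\Psi=\psi+\psi_2$. Define

$$f=\partial_t\bar y+A(\bar y)-\Phi/\gamma,\qquad g=\bar y-\Psi-\partial_t\Phi-\Delta\Phi.$$

Both functions belong to $C_c^\infty(Q)$.

The control that produces the state $\bar y+w$ is $v+\Phi/\gamma$. Expanding the cost and integrating $\langle\Phi,\partial_tw-\Delta w\rangle_Q$ by parts, we find

$$J(\bar y+w,\,v+\Phi/\gamma)=I(w)+C_1,\qquad C_1=\tfrac12\|\bar y-g\|_Q^2+\tfrac1{2\gamma}\|\Phi\|_Q^2.$$

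Hence $J^*\ge m-\delta+C_1$.

Extend $a$ and $b$ by zero. Their supports are disjoint from that of $\bar y$, so $(\bar y+a,\bar y+b)$ solves (2.6) with

$$u_a=\partial_tb+A(a)+\Phi/\gamma,\qquad u_b=\partial_ta+A(b)+\Phi/\gamma.$$

The same expansion gives

$$\mathcal J=E_2(a,b)+C_1\le J^*-\delta. \tag{4.11}$$

Let $Y^n$ be the nodal values of $(\bar y+a)(t_n)$ for even $n$, and of $(\bar y+b)(t_n)$ for odd $n$. Define $U^n$ by (2.1) for $1\le n<N$, and set $U^0=U^N=0$. For small $\tau$, all of $Y^n,U^n,f^n,g^n$ vanish at the end levels. Thus $(Y,U)$ is feasible for the given closure, and the end weights do not affect its cost.

All the functions involved are smooth on $\overline Q$ and vanish on $\Sigma$. By Taylor's formula, $U^n$ differs from the nodal values of $u_a(t_n)$ or $u_b(t_n)$, according to parity, by $O(\tau^2+h^2)$. The discrete cost therefore converges to the value in (4.11). This proves the first assertion. The second follows from it and Theorem 3.1(ii). □

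**Remark 4.1.** For these data and $\theta\in\{0,1\}$, averaging neighboring levels after the optimization does not help. By convexity of $J$, the mean of the two limit pairs in Theorem 2.1 has cost below $J^*$. It therefore does not satisfy (1.2).

**Remark 4.2.** The failure does not require nonuniqueness in the continuous problem. Give $L^2(Q)^2$ the norm $|(y,r)|^2=\|y\|_Q^2+\gamma\|r\|_Q^2$. Then $2J=|\mu-\xi|^2$, where $\mu=(y,\partial_ty+A(y))$ and $\xi=(g,f)$. Both $\sqrt{2J^*}$ and $\sqrt{2\mathcal J_\theta^*}$ are distances to fixed sets, so the strict gap persists under small perturbations of $\xi$.

As in [14], replace $\xi$ by $(1-\varepsilon)\xi+\varepsilon\mu^*$, where $\mu^*$ is a minimizer. The new cost is $(1-\varepsilon)J+\frac\varepsilon2|\mu-\mu^*|^2$ plus a constant. For $\theta\in\{0,1\}$, the gap thus also occurs for $L^2$ data with a unique minimizer and global quadratic growth.

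## 5. Conclusions

Under direct minimization, the leapfrog scheme approximates the two-state problem (2.6)–(2.7). Two separate effects can lower its optimal value. The first acts through the initial condition. It doubles the horizon of the heat control problem, and for linear equations it is removed by changing one equation. The second is the interior term $H$ in (4.2). It produces a gap for suitable data whenever $F$ satisfies (1.3) and is nonlinear, and no closure removes it. Both effects disappear when the control is constant over pairs of time steps.

Our results concern global minimizers and give no convergence rates, and the data in Theorem 4.1 come from an existence argument. Rates for the paired-control method, and a criterion for the nonlinear gap with given data, remain open.

## Appendix A: Proof of Lemma 4.2

Let $q(s)=e^{-F'(s)}\in(0,1]$, and write $z=F'(s+r)-F'(s)$. Then

$$B(s,r):=q(s+r)-q(s)+q(s)z=q(s)(e^{-z}-1+z)\ge0,$$

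with equality only if $z=0$. Choose $s_0$ with $F''(s_0)\ne0$, and set

$$\rho(r)=\int_{s_0-1}^{s_0+1}B(s,r)\,ds.$$

This function is continuous and nonnegative. It is positive for small $r\ne0$, because then $B(s_0,r)>0$.

Let $\chi\in C_c^\infty(\mathbb R)$ be nonnegative and equal to one on $[-1,1]$. For $R\ge|s_0|+1$, put $\chi_R(s)=\chi(s/R)$ and

$$\Gamma(r)=\int\chi_R(s)q(s+r)\,ds=\int\chi_R(s-r)q(s)\,ds.$$

Since $0<q\le1$, we have $|\Gamma''|\le\|\chi''\|_{L^1}/R$. Integration by parts and Taylor's formula give

$$\begin{aligned}-\int(\chi_Rq)'(s)\big(F(s+r)-F(s)\big)\,ds&=\int\chi_R(s)B(s,r)\,ds-\Gamma(r)+\Gamma(0)\\&\ge\rho(r)-\Gamma'(0)r-\frac{\|\chi''\|_{L^1}}{2R}r^2.\end{aligned}$$

Now take $R\ge K\|\chi''\|_{L^1}$, $\kappa=-K(\chi_Rq)'$ and $c=K\Gamma'(0)$. □
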